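# DISTRIBUTED ASYNCHRONOUS STOCHASTIC GRADIENT ALGORITHMS WITH NOISE-DEPENDENT COMMUNICATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tsitsiklis, Bertsekas and Athans proved that distributed asynchronous gradient-like algorithms converge when communications are deterministic, or suitably independent of the noise. We let an adversary who knows the whole past choose the transmission times, delays and combining weights, subject to their connectivity assumption and a fairness condition. For a smooth nonnegative cost, gradient-related steps and nonincreasing, nonsummable step-sizes, we prove almost sure convergence on the sample paths where two conditions hold. The step-sizes between consecutive communication times must eventually add up to less than a small constant, and the step-sizes at the communication times must have a finite sum. For communication times with nondecreasing gaps, the second condition is necessary in the worst case. We also extend both original convergence theorems to noise-dependent schedules that are sufficiently sparse.

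## 1. INTRODUCTION

In the model of Tsitsiklis, Bertsekas and Athans [12], processors take noisy descent steps for a common cost and form convex combinations of the estimates they receive. The two main theorems of [12] establish convergence if communications are frequent enough and delays are bounded. Both treat the schedule of communications as deterministic. A random schedule is admitted only if the long-run weight of each step is conditionally independent of the current and later steps. The reason is that a processor which reports only unfavorable measurements can bias everyone's estimate. This hypothesis does not cover general rules that transmit when an estimate has moved, a possibility raised in Section 4 of [12], or delays that depend on the data.

We determine when the hypothesis can be dropped. The answer is that communications must be neither too rare nor too frequent. Let $\gamma(n)$ be the step-size and let $e_1<e_2<\cdots$ be the random times at which messages are sent or received. Under the assumptions summarized in the abstract, we prove convergence almost surely on the set where

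$$\limsup_{r\to\infty}\sum_{e_r\le n<e_{r+1}}\gamma(n)<\Gamma^*\qquad\text{and}\qquad \sum_{r}\gamma(e_r)<\infty .$$

The constant $\Gamma^*>0$ does not depend on the step-sizes or on the noise level. For $\gamma(n)=1/n$, the admissible times range from $e_r\approx r(\log r)^{1+\epsilon}$ to $e_r\approx(1+c)^r$ with $c$ small. At $e_r\approx r\log r$, a simple local transmission rule can drive the cost to infinity.

The decreasing step-size theorem of [12] has $e_r$ of order $r^\beta$ with $\beta\ge1$. We show that it holds for every nonanticipating schedule satisfying its other hypotheses if $\beta>1$, and that it can fail if $\beta=1$.

The closest earlier work that we know is by Morral, Bianchi and Fort [9]. Their combining matrices may depend on the current state and observations through a Hölder-regular Markov kernel. Assuming bounded iterates, they prove convergence to a limit set determined by a modified mean field, which need not consist of stationary points of the cost. We assume no model for the dependence and no boundedness, and we show when the bias disappears.

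Other analyses restrict the dependence or change the algorithm. The schedule is independent of the observations in [3] and oblivious in [1], while the combining matrices in [6] are doubly stochastic. El-Mhamdi et al. [5] treat adversarial asynchrony by a different algorithm with growing batches. The idea that averaging many samples leaves an adversary little to exploit appears there. Dahan et al. [4] use momentum to handle data-dependent delays at a central server. Unbounded delays, without averaging of overlapping estimates, are studied in [11,14], and delays are measured by accumulated step-size in [11,13]. We borrow the latter device, as well as the analysis over blocks of fixed total step-size from [2].

Section 2 describes the model. Section 3 states the convergence theorems and the counterexamples. Section 4 discusses applications and remaining questions. The proofs are in Appendices A and B.

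## 2. THE MODEL OF COMPUTATION

Let $H=H_1\times\cdots\times H_L$ be a product of Euclidean spaces. Each of $M\ge2$ processors keeps a vector $x^i(n)\in H$, whose components evolve as in [12]:

$$x^i_\ell(n+1)=\sum_{j=1}^M a^{ij}_\ell(n)\,x^j_\ell\big(t^{ij}_\ell(n)\big)+\gamma(n)s^i_\ell(n),\qquad n\ge1. \tag{2.1}$$

The coefficients $a^{ij}_\ell(n)$ are nonnegative and their sum over $j$ is one. For $j\ne i$, the coefficient vanishes unless $i$ receives component $\ell$ from $j$ at time $n$. In that case $t^{ij}_\ell(n)\in[1,n]$ is the time the message was sent. We set $t^{ii}_\ell(n)=n$.

For each $\ell$, messages travel on the edges of a fixed directed graph $\mathcal G_\ell$. A fixed set of processors is *computing* for $\ell$, and the others have $s^i_\ell(n)=0$. The step-sizes $\gamma(n)>0$ are deterministic. Deterministic individual step-sizes $\gamma^i(n)\le\gamma(n)$ can be absorbed into $s^i(n)$, which preserves Assumptions 3.2 and 3.3 below.

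The *schedule* consists of the sending times, the reception times and the coefficients. We require that it be *nonanticipating*. That is, there is a filtration $\{F_n\}$ such that the initial vectors are $F_1$-measurable, while the steps, transmissions, receptions and coefficients at time $n$ are $F_{n+1}$-measurable. Thus the schedule may depend on all noise observed so far, including the current noise. Initial vectors and steps are square integrable.

### Assumptions on the schedule

A *communication time* is a time at which some message is sent or received. We denote these times by $e_1<e_2<\cdots$. The next two assumptions hold on every sample path, with deterministic constants. The first is Assumption 2.1 of [12].

**Assumption 2.1:** For each $\ell$ there is a computing processor, and $\mathcal G_\ell$ has a path from every computing processor to every other processor. There is an $\alpha>0$ such that $a^{ij}_\ell(n)\ge\alpha$ whenever the corresponding message is received. Moreover, $a^{ii}_\ell(n)\ge\alpha$ for all $n$ if $i$ is computing or has in-degree at least two.

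**Assumption 2.2 (Fairness):** There are infinitely many communication times. Every edge of every $\mathcal G_\ell$ carries a transmission at one of any $B_1$ consecutive communication times. A message sent at $e_r$ is received no later than $e_{r+B_0}$.

Fairness counts communication times, so it allows unbounded delays. It follows from Assumptions 2.3 and 2.4 of [12]. These require bounded delays and, in each interval $[B'm^\beta,B'(m+1)^\beta]$, at least one message on each edge and a bounded number in total.

On each sample path (2.1) is linear. Hence

$$x^i(n)=\sum_j\Phi^{ij}(n|0)x^j(1)+\sum_{k=1}^{n-1}\sum_j\gamma(k)\Phi^{ij}(n|k)s^j(k), \tag{2.2}$$

where $\Phi^{ij}(n|k)$ multiplies component $\ell$ by a scalar $\Phi^{ij}_\ell(n|k)$ determined by the schedule.

**Lemma 2.1:** Under Assumptions 2.1 and 2.2, there are $\eta\in(0,1]$, $B\ge1$ and $d\in(0,1)$, depending only on $M,\alpha,B_0,B_1$, such that the following hold on every sample path.

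(i) $0\le\Phi^{ij}_\ell(n|k)\le1$. As $n\to\infty$, this coefficient tends to a limit $\Phi^j_\ell(k)$ independent of $i$. The limit is at least $\eta$ if $j$ is computing for $\ell$.

(ii) $|\Phi^{ij}_\ell(n|k)-\Phi^j_\ell(k)|\le Bd^{1+e(k,n)}$, where $e(k,n)$ is the number of communication times strictly between $k$ and $n$.

(iii) If $1\le k<n$ and $k$ is not a communication time, then $\Phi^{ij}_\ell(n|k)=\Phi^{ij}_\ell(n|k-1)$ and $\Phi^j_\ell(k)=\Phi^j_\ell(k-1)$.

**Proof:** See Appendix A.

Following [12], we summarize the computation by

$$y(1)=\sum_j\Phi^j(0)x^j(1),\qquad y(n+1)=y(n)+\gamma(n)\sum_j\Phi^j(n)s^j(n). \tag{2.3}$$

The weight $\Phi^j(n)$ depends on later communications. It may therefore be correlated with $s^j(n)$, and $y(n)$ need not be $F_n$-measurable. This is the main difficulty.

Our first two theorems use a partition of time into deterministic intervals $I_m=\{n_m,\dots,n_{m+1}-1\}$, with $n_1=1$, called *rounds*. Put

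$$\Gamma_m=\sum_{n\in I_m}\gamma(n),\qquad q_m=\sum_{n\in I_m}\gamma(n)^2 .$$

For a real sequence $f$ on a finite interval, let $\operatorname{Var}f$ be the sum of the absolute values of its increments and of its last term.

**Assumption 2.3:** Every round contains a communication time. There are a constant $v\ge0$ and $F_n$-measurable numbers $\bar\Phi^j_\ell(n)\in[0,1]$ such that $\operatorname{Var}(\Phi^j_\ell-\bar\Phi^j_\ell)\le v$ on every round, for all $j,\ell$.

The constant $v$ measures the part of the weights that cannot be predicted.

### Examples

**Example I: Predictable weights.** For a deterministic schedule, take $\bar\Phi=\Phi$ and $v=0$. We may also take $v=0$ for an adaptive schedule if each component has a single owner whose value the others copy. The same is true if delays vanish and the combining matrices are doubly stochastic. In both cases $\Phi^j_\ell(n)$ is constant.

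**Example II: Sparse adaptive schedules.** Suppose that each round has between $1$ and $N$ communication times. By Lemma 2.1, Assumption 2.3 holds with $\bar\Phi=0$ and $v=N+1$, however the schedule depends on the noise.

**Example III: Selective reporting.** Let $H=\mathbb R$ and $M=2$, with only processor 1 computing. Delays are zero, and a receiver averages its value with the message, using weights $1/2$. Fix times $1=t_1<t_2<\cdots$ with gaps of at least two. At time $t_r$ both processors transmit; call their average $z_r$. At time $t_{r+1}-1$, processor 1 transmits if and only if its value exceeds $z_r$. No other messages are sent. Assumptions 2.1–2.3 hold with rounds $[t_r,t_{r+1})$ and $v=3$.

## 3. CONVERGENCE RESULTS

Let $J:H\to[0,\infty)$ be the cost. Write

$$h^i(n)=E[s^i(n)|F_n],\qquad w^i(n)=s^i(n)-h^i(n),$$

$$G^i_\ell(n)=-\langle\nabla_\ell J(x^i(n)),h^i_\ell(n)\rangle,\qquad G(n)=\sum_{i,\ell}G^i_\ell(n).$$

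The first three assumptions are those of [12], and describe the pseudo-gradient algorithms of [10].

**Assumption 3.1:** $\nabla J$ is Lipschitz continuous with constant $K>0$.

**Assumption 3.2:** $G^i_\ell(n)\ge0$ for all $i,\ell,n$.

**Assumption 3.3:** For some $K_1\ge1$ and $K_2\ge0$, $\;E\|s^i_\ell(n)\|^2\le K_1E[G^i_\ell(n)]+K_2$.

These allow all steps to vanish. To reach stationary points, each component must be improved from time to time.

**Assumption 3.4:** There are $\kappa>0$ and an integer $B_2$ such that, for each $\ell$, any $B_2$ consecutive times include a time $n$ at which $G^i_\ell(n)\ge\kappa\|\nabla_\ell J(x^i(n))\|^2$ for some $i$.

We are interested in four conclusions:

(a) $J(x^i(n))$, $i=1,\dots,M$, and $J(y(n))$ converge to a common finite limit.

(b) $x^i(n)-y(n)\to0$ for every $i$.

(c) $\sum_n\gamma(n)G(n)<\infty$.

(d) $\nabla J(x^i(n))\to0$ for every $i$.

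### Constant Step-Size Algorithms

**Theorem 3.1:** Let Assumptions 2.1–2.3 and 3.1–3.3 hold with $K_2=0$, with $\gamma(n)=\gamma$, and with rounds of a common length $T$. There are constants $c_1,c_2>0$, independent of $\gamma,T,K_1,v$, with the following property. Suppose that $\gamma T\le c_1/K_1$ and that either

(i) $v=0$, or

(ii) Assumption 3.4 holds and $T\ge\max\{2B_2,\;c_2K_1v^2\}$.

Then (a)–(c) hold almost surely, (b) holds in the mean square, and the sum in (c) has finite expectation. In case (ii), (d) also holds almost surely.

**Proof:** See Appendix B.

Case (i) contains Theorem 3.1 of [12]. Case (ii) covers the adaptive schedules of Example II. It requires a lower bound on the length of a round, and we show below that this bound has the right order in $K_1$.

### Decreasing Step-Size Algorithms

**Theorem 3.2:** Let Assumptions 2.1–2.3 and 3.1–3.3 hold, and let $\sum_m\Gamma_m^2<\infty$. Suppose that either $v=0$ or $\sum_m\sqrt{q_m}<\infty$. Then (a)–(c) hold almost surely, (b) holds in the mean square, and the sum in (c) has finite expectation.

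**Proof:** See Appendix B.

In the setting of Theorem 3.2 of [12], take $\gamma(n)$ proportional to $1/n$ and form each round from two consecutive intervals $[B'm^\beta,B'(m+1)^\beta)$. Then $\Gamma_m=O(1/m)$, $q_m=O(m^{-\beta-1})$, and Example II applies. The case $v=0$ recovers that theorem. The other case shows that, for $\beta>1$, it holds with no independence hypothesis on the schedule.

Our main result dispenses with rounds. The number and positions of the communication times may now be chosen adaptively, with no deterministic bound. In place of Assumption 3.3 we use conditional bounds.

**Assumption 3.5:** For some $K_0,K_3>0$,

$$\|h^i_\ell(n)\|^2\le K_0G^i_\ell(n),\qquad E\big[\|w^i(n)\|^2\,\big|\,F_n\big]\le K_3\Big(1+\max_jJ(x^j(n))\Big).$$

We call the steps *gradient-related* if Assumptions 3.2, 3.4 and 3.5 hold. The standard example is $s^i_\ell(n)=-\nabla_\ell J(x^i(n))+w^i_\ell(n)$ at the computing processors, with noise of bounded conditional variance.

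**Theorem 3.3:** Let Assumptions 2.1, 2.2, 3.1, 3.2, 3.4 and 3.5 hold. Let $\gamma(n)$ be nonincreasing, with $\sum_n\gamma(n)=\infty$. There is a $\Gamma^*>0$, depending only on $M,L,\alpha,B_0,B_1,B_2,K,K_0,\kappa$, such that (a)–(d) hold almost surely on the set of sample paths satisfying

$$\limsup_{r\to\infty}\sum_{e_r\le n<e_{r+1}}\gamma(n)<\Gamma^*, \tag{3.1}$$

$$\sum_{r=1}^\infty\gamma(e_r)<\infty. \tag{3.2}$$

**Proof:** See Appendix B.

Informally, the weights $\Phi^j(n)$ are constant between communication times, so the adversary can reweight only whole sums of noise. Over a gap of length $T$, such a sum has size $\gamma\sqrt T$. The resulting bias per unit of step-size is $1/\sqrt T$, and it raises the cost at a rate of order $1/T$. The total damage is about $\sum_n\gamma(n)/T(n)$, which is the sum in (3.2). The proof makes this estimate uniform over all choices of communication times.

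**Remark:** In the standard example, suppose that the noise process is given in advance and does not depend on the iterates. Then the exceptional null set in Theorem 3.3 does not depend on the schedule. The conclusions therefore hold even for schedules chosen with knowledge of all future noise.

### Necessity of the Conditions

**Theorem 3.4:**

(i) Let $\gamma(n)$ be nonincreasing and square summable. In Example III, suppose that the gaps $t_{r+1}-t_r$ are nondecreasing, that the sums $\sum_{t_r\le n<t_{r+1}}\gamma(n)$ are bounded, and that $\sum_r\gamma(t_r)=\infty$. Let $s^1(n)=-J'(x^1(n))+w(n)$, with independent standard normal $w(n)$. There is a cost $J$ with compact level sets and a single stationary point for which Assumptions 3.1–3.5 hold and the following is true. For every $\delta>0$ and every sufficiently large common initial value, $J(x^i(n))\to\infty$ for $i=1,2$ with probability at least $1-\delta$.

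(ii) In Example III, let all gaps equal $T\ge2$, let $J(x)=x^2/2$, and let $K_1>216T+1$. There are steps satisfying Assumptions 3.2–3.4, with this $K_1$, $K_2=0$ and $\kappa=B_2=1$, such that for every sufficiently small constant step-size the iterates started at $1$ tend to infinity almost surely.

(iii) Let $\gamma(n)\le1$, and let $e_r$ be deterministic times for which every sum in (3.1) is at least $2$. There is a noiseless two-processor gradient algorithm with these communication times that satisfies Assumptions 2.1, 2.2, 3.1, 3.2, 3.4, 3.5 and violates (b).

**Proof:** See Appendix B.

Part (i), with $\gamma(n)=1/n$ and gaps equal to two, shows that Theorem 3.2 of [12] fails for adaptive schedules when $\beta=1$. Part (ii) shows that $T$ must be at least of order $K_1$ in Theorem 3.1(ii). Part (iii) shows that (3.1) cannot be weakened to boundedness.

**Corollary 3.1:** Let $\gamma(n)$ be nonincreasing, nonsummable and square summable. Let $1=t_1<t_2<\cdots$ have nondecreasing gaps of at least two, with $\sum_{t_r\le n<t_{r+1}}\gamma(n)\to0$. Fix $N\ge2$. Consider all algorithms that satisfy the assumptions of Theorem 3.3 and have between $1$ and $N$ communication times in each interval $[t_r,t_{r+1})$. All of them satisfy (a)–(d) almost surely if and only if

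$$\sum_r\gamma(t_r)<\infty .$$

**Proof:** If the sum is finite, then (3.1) and (3.2) hold on every sample path. If it is infinite, apply Theorem 3.4(i). ∎

For $\gamma(n)=1/n$ and gaps $\max\{2,\lceil(\log r)^p\rceil\}$, convergence is thus guaranteed exactly when $p>1$.

## 4. EXTENSIONS, APPLICATIONS AND CONCLUSIONS

Theorem 3.3 gives a way to use state-triggered communications safely. Take $\gamma(n)=1/n$, and let each link wait at least $(\log n)^{1+\epsilon}$ time units after a transmission at time $n$. This ensures (3.2), since the step-size at a reception is no larger than at the corresponding transmission. A time-out after $cn$ silent time units, with $c$ small, ensures (3.1). Within these limits and Assumptions 2.1 and 2.2, any triggering rule may be used with gradient-related steps. No coordination of the combining weights is needed.

Several questions remain. We have not optimized $\Gamma^*$, and we prove no rates of convergence. The necessity of (3.2) is established only for regularly spaced times, as in Corollary 3.1; tightly clustered times may permit a weaker condition. It would also be useful to relax fairness, so that some links could be much busier than others.

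In summary, a deterministic schedule has to be frequent enough for the processors to agree. A schedule that may react to the noise must, in the worst case, also be sparse enough for the noise to average out between messages.

## REFERENCES

1. Attiya, H. and N. Schiller, "Asynchronous Fully-Decentralized SGD in the Cluster-Based Model," arXiv:2202.10862.
2. Bertsekas, D.P. and J.N. Tsitsiklis, "Gradient Convergence in Gradient Methods with Errors," SIAM Journal on Optimization, Vol. 10, 2000, pp. 627–642.
3. Bianchi, P., G. Fort and W. Hachem, "Performance of a Distributed Stochastic Approximation Algorithm," arXiv:1203.1505.
4. Dahan, T., R. Reshef, S. Goldstein and K.Y. Levy, "Bringing Order to Asynchronous SGD: Towards Optimality under Data-Dependent Delays with Momentum," arXiv:2605.02043.
5. El-Mhamdi, E.-M., S. Farhadkhani, R. Guerraoui, A. Guirguis, L.-N. Hoang and S. Rouault, "Collaborative Learning in the Jungle," NeurIPS, 2021; arXiv:2008.00742.
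6. Even, M., A. Koloskova and L. Massoulié, "Asynchronous SGD on Graphs: a Unified Framework for Asynchronous Decentralized and Federated Optimization," arXiv:2311.00465.
7. Ghomrasni, R. and R. Łochowski, "The Play Operator, the Truncated Variation and the Generalisation of the Jordan Decomposition," arXiv:1311.6405.
8. Lépingle, D., "La variation d'ordre p des semi-martingales," Z. Wahrscheinlichkeitstheorie verw. Gebiete, Vol. 36, 1976, pp. 295–316.
9. Morral, G., P. Bianchi and G. Fort, "Success and Failure of Adaptation-Diffusion Algorithms for Consensus in Multi-Agent Networks," arXiv:1410.6956.
10. Poljak, B.T. and Y.Z. Tsypkin, "Pseudogradient Adaptation and Training Algorithms," Automation and Remote Control, No. 3, 1973, pp. 45–68.
11. Redder, A., A. Ramaswamy and H. Karl, "Stability and Convergence of Distributed Stochastic Approximations with Large Unbounded Stochastic Information Delays," arXiv:2305.07091.
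12. Tsitsiklis, J.N., D.P. Bertsekas and M. Athans, "Distributed Asynchronous Deterministic and Stochastic Gradient Optimization Algorithms," Report LIDS-P-1425, MIT, 1984; IEEE Transactions on Automatic Control, Vol. AC-31, 1986, pp. 803–812. We use the numbering of the report.
13. Wu, X., S. Magnússon, H.R. Feyzmahdavian and M. Johansson, "Delay-Adaptive Step-Sizes for Asynchronous Learning," arXiv:2202.08550.
14. Zhou, Z., P. Mertikopoulos, N. Bambos, P.W. Glynn and Y. Ye, "Distributed Stochastic Optimization with Large Delays," arXiv:2107.02919.

## APPENDIX A

**Proof of Lemma 2.1:** We use the following result [12, Lemma 2.1(i)–(iii)]. Let a fixed schedule satisfy Assumption 2.1, let every edge carry a transmission at least once every $B_1$ time units, and let delays be at most $B_0$. Then assertion (i) holds, and $|\Phi^{ij}_\ell(n|k)-\Phi^j_\ell(k)|\le Bd^{n-k}$. The constants $\eta,B,d$ depend only on $M,\alpha,B_0,B_1$.

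Fix a sample path and set the steps to zero. The vectors change only at communication times, and all messages are sent at such times. Hence $\hat x^i(r)=x^i(e_r)$ obeys a recursion of the form (2.1). By Assumption 2.2, the quoted result applies to it. Denote its coefficients by $\hat\Phi$.

Let $r(k)$ be the number of communication times not exceeding $k$. Adding a vector to $x^j(k+1)$ has the effect of adding it to $\hat x^j(r(k)+1)$. Also, for $n>k$, we have $x^i(n)=\hat x^i(r(n-1)+1)$. Therefore

$$\Phi^{ij}_\ell(n|k)=\hat\Phi^{ij}_\ell\big(r(n-1)+1\,\big|\,r(k)\big),\qquad 0\le k<n .$$

Since $r(n-1)-r(k)=e(k,n)$, all three assertions follow. ∎

## APPENDIX B

**Remark on Notation:** The letter $A$ denotes a constant depending only on $M,L,K,K_0,\kappa,B_2,\eta,B,d$. The letter $C$ denotes a finite constant that does not depend on the running time or round indices. Both may change from line to line.

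Given a partition into rounds, put $y_m=y(n_m)$, $g_m=\nabla J(y_m)$, $\hat\gamma_m=\max_{n\in I_m}\gamma(n)$, and

$$D_m=\sum_{n\in I_m}\gamma(n)G(n),\qquad P_m=\sum_{n\in I_m}\sum_j\gamma(n)\|h^j(n)\|,\qquad W_m=\sum_{n\in I_m}\sum_j\gamma(n)\Phi^j(n)w^j(n).$$

Let $\Delta_m$ be the largest of the numbers $\|x^i(n)-y_m\|$ and $\|y(n+1)-y_m\|$, over all $i$ and $n\in I_m$.

Assumption 3.1 and $J\ge0$ give $\|\nabla J\|^2\le2KJ$. It follows that (a)–(c) hold on any sample path where $J(y_m)$ converges, $\Delta_m\to0$ and $\sum_mD_m<\infty$. If also $g_m\to0$, then (d) holds.

**Lemma B.1:** Under Assumptions 2.1, 2.2, 3.1 and 3.2,

$$J(y_{m+1})+\eta D_m\le J(y_m)+\langle g_m,W_m\rangle+K(\Delta_m^2+P_m^2). \tag{B.1}$$

Suppose also that Assumption 3.4 holds, $\gamma(n)$ is nonincreasing, and $\Gamma_m\ge2B_2\hat\gamma_m$. Then

$$\Gamma_m\|g_m\|^2\le A(D_m+\Gamma_m\Delta_m^2), \tag{B.2}$$

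and for every vector $W$,

$$\|g_m\|\,\|W\|\le\frac\eta4(D_m+\Gamma_m\Delta_m^2)+\frac{A\|W\|^2}{\Gamma_m}. \tag{B.3}$$

**Proof:** For $n\in I_m$, Lemma 2.1(i) and Assumptions 3.1 and 3.2 give

$$\langle g_m,\Phi^j(n)h^j(n)\rangle\le-\eta\sum_\ell G^j_\ell(n)+K\Delta_m\|h^j(n)\| .$$

Insert this and (2.3) in the inequality $J(y_{m+1})\le J(y_m)+\langle g_m,y_{m+1}-y_m\rangle+K\Delta_m^2/2$. This proves (B.1).

For (B.2), fix $\ell$ and divide $I_m$ into consecutive groups of $B_2$ times, the last possibly shorter. In each complete group choose a time provided by Assumption 3.4. Its step-size is at least as large as every step-size in the next group. The chosen step-sizes therefore add up to at least $(\Gamma_m-B_2\hat\gamma_m)/B_2\ge\Gamma_m/(2B_2)$. At each chosen time, some processor $i$ has

$$G^i_\ell(n)\ge\kappa\Big(\tfrac12\|\nabla_\ell J(y_m)\|^2-K^2\Delta_m^2\Big)_+ .$$

Summing over these times and over $\ell$ proves (B.2).

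Finally, (B.3) follows from (B.2) and $\|g_m\|\|W\|\le\lambda\Gamma_m\|g_m\|^2+\|W\|^2/(4\lambda\Gamma_m)$, with $\lambda$ a small constant. □

We will also use the convolution inequality

$$\sum_{m\le p}\Big(\sum_{k\le m}d^{m-k}u_k\Big)^2\le\frac1{(1-d)^2}\sum_{k\le p}u_k^2. \tag{B.4}$$

**Proof of Theorems 3.1 and 3.2:** Put $S_0=\sum_j\|x^j(1)\|$ and $S_m=\sum_{n\in I_m}\sum_j\gamma(n)\|s^j(n)\|$. Every round contains a communication time. So (2.2), (2.3) and Lemma 2.1(ii) give

$$\Delta_m\le A\sum_{k=0}^md^{m-k}S_k .$$

Let $R_m=\Gamma_m(K_1E[D_m]+K_2\Gamma_m)$. By the Cauchy–Schwarz and Jensen inequalities and Assumption 3.3, both $E[S_m^2]$ and $E[P_m^2]$ are at most $AR_m$.

Write $W_m=\bar W_m+W'_m$, where $\bar W_m$ is defined like $W_m$ with $\bar\Phi$ in place of $\Phi$. It is a sum of martingale differences, so $E\|\bar W_m\|^2\le AR_m$. Together with (B.4), these bounds give

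$$\sum_{m\le p}E\big[\Delta_m^2+P_m^2+\|\bar W_m\|^2\big]\le C+A\sum_{m\le p}R_m. \tag{B.5}$$

Summation by parts and Assumption 2.3 yield

$$\|W'_m\|\le v\sum_{j,\ell}\max_{n\in I_m}\Big\|\sum_{k=n_m}^n\gamma(k)w^j_\ell(k)\Big\| .$$

By Doob's inequality,

$$E\|W'_m\|^2\le Av^2\big(K_1\hat\gamma_mE[D_m]+K_2q_m\big). \tag{B.6}$$

Since $g_m$ is not adapted, we introduce $\mu_m=\langle\nabla J(x^1(n_m)),\bar W_m\rangle$. These are integrable martingale differences, and $|\langle g_m,\bar W_m\rangle-\mu_m|\le K\Delta_m\|\bar W_m\|$. Thus (B.1) implies

$$J(y_{m+1})+\eta D_m\le J(y_m)+\mu_m+Y_m, \tag{B.7}$$

where

$$Y_m=\|g_m\|\|W'_m\|+2K\big(\Delta_m^2+P_m^2+\|\bar W_m\|^2\big).$$

We claim that, in both theorems,

$$\sum_mE[D_m]<\infty,\qquad\sum_mE[Y_m]<\infty. \tag{B.8}$$

*Theorem 3.1.* Take $c_1\le1$, so that $\Gamma_m=\gamma T\le1$ and $R_m\le c_1E[D_m]$. In case (i), $W'_m=0$. In case (ii), (B.3) and (B.6) give

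$$E\big[\|g_m\|\|W'_m\|\big]\le\Big(\frac\eta4+\frac{Av^2K_1}{T}\Big)E[D_m]+E[\Delta_m^2].$$

The coefficient of $E[D_m]$ is at most $\eta/2$ if $c_2$ is large enough. In either case, (B.5) yields

$$\sum_{m\le p}E[Y_m]\le C+\Big(\frac\eta2+Ac_1\Big)\sum_{m\le p}E[D_m].$$

Choose $c_1$ with $Ac_1\le\eta/4$. Taking expectations in (B.7) and summing proves (B.8).

*Theorem 3.2.* Put $\theta_m=\sqrt{q_m}$ if $v>0$, and $\theta_m=0$ otherwise. For $v>0$, use

$$\|g_m\|\|W'_m\|\le\lambda\theta_m\|g_m\|^2+\frac{\|W'_m\|^2}{4\lambda\theta_m}$$

with $\lambda$ a large constant. Since $\hat\gamma_m\le\sqrt{q_m}$, (B.6) gives

$$E\big[\|g_m\|\|W'_m\|\big]\le\frac\eta4E[D_m]+C\theta_m\big(1+E[J(y_m)]\big).$$

This is trivial if $v=0$. Because $\Gamma_m\to0$ and $\sum\Gamma_m^2<\infty$, (B.5) now yields

$$\sum_{m\le p}E[Y_m]\le C+\frac\eta2\sum_{m\le p}E[D_m]+C\sum_{m\le p}\theta_m\big(1+E[J(y_m)]\big).$$

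Take expectations in (B.7) and sum. Since $\sum\theta_m<\infty$, the discrete Gronwall inequality shows that $E[J(y_m)]$ is bounded, and (B.8) follows.

*Conclusion.* By (B.7), the martingale $\sum_{m\le p}\mu_m$ is bounded below by the integrable random variable $-J(y_1)-\sum_mY_m$. It therefore converges almost surely. The sequence $J(y_m)-\sum_{k<m}\mu_k$ is then bounded below, and its increments are at most $Y_m$. Hence it converges, and so does $J(y_m)$.

By (B.8), $\sum E[\Delta_m^2]<\infty$, so $\Delta_m\to0$ almost surely and in the mean square. This proves the assertions about (a)–(c). In Theorem 3.1(ii), (B.2) gives $g_m\to0$, and hence (d). ∎

For Theorem 3.3 we need a bound on weighted sums of noise that holds for all weights at once. Its proof uses the play operator, which approximates a path uniformly by one of small variation [7]. The use of dyadic scales is familiar from Lépingle's inequality [8].

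**Lemma B.2:** Let $I$ be a finite deterministic interval on which $\gamma(n)$ is nonincreasing, with sum $\Gamma$ and maximum $\hat\gamma$. Let $\xi(n)$ be $F_{n+1}$-measurable random vectors with $E[\xi(n)|F_n]=0$ and $E[\|\xi(n)\|^2|F_n]\le1$. There is a random variable $Z\ge0$ with $E[Z^2]\le100\,\Gamma\hat\gamma$ such that, almost surely,

$$\Big\|\sum_{n\in I}f(n)\xi(n)\Big\|\le4\sqrt{\Gamma\operatorname{Var}f}+Z$$

simultaneously for all real sequences $f$ satisfying $|f(n)|\le\gamma(n)$.

**Proof:** Fix $c>0$. Set $u=0$ at the first time in $I$, and let $u(n+1)$ be the projection of $u(n)+\xi(n)$ on the ball of radius $c$ about the origin. Then

$$\xi(n)=u(n+1)-u(n)+\nu(n),$$

where $\nu(n)$ is the part removed by the projection. Summation by parts gives

$$\Big\|\sum f(n)\xi(n)\Big\|\le c\operatorname{Var}f+\sum\gamma(n)\|\nu(n)\|. \tag{B.9}$$

Let $\psi(z)=\|z\|^2/(2c)$ for $\|z\|\le c$, and $\psi(z)=\|z\|-c/2$ otherwise. This function is $1$-Lipschitz and has a $(1/c)$-Lipschitz gradient. Therefore $Q(n)=\psi(u(n)+\xi(n))-\psi(u(n))$ satisfies

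$$|Q(n)|\le\|\xi(n)\|,\qquad E[Q(n)|F_n]\le\frac1{2c}.$$

Moreover, $\|\nu(n)\|=Q(n)+\psi(u(n))-\psi(u(n+1))$. Since $\gamma$ is nonincreasing, $\psi\ge0$ and $\psi(0)=0$, another summation by parts gives

$$\sum\gamma(n)\|\nu(n)\|\le\sum\gamma(n)Q(n). \tag{B.10}$$

Put $\tau=\sqrt{\Gamma\hat\gamma}$, so that $\sum\gamma(n)^2\le\tau^2$. Let $\chi(n)$ be the indicator of $\{\gamma(n)\|\xi(n)\|>\tau\}$, and let $Z'=\sum\gamma(n)\|\xi(n)\|\chi(n)$. The $n$th term of $Z'$ has conditional mean at most $\gamma(n)^2/\tau$ and conditional variance at most $\gamma(n)^2$. Hence the $L^2$ norm of $Z'$ is at most $2\tau$. Note that $Z'$ does not depend on $c$.

The variable $\gamma(n)Q(n)(1-\chi(n))$ has conditional mean at most $\gamma(n)/(2c)+\gamma(n)^2/\tau$. Let $N_c$ be the sum of these variables after subtracting their conditional means. Then

$$\sum\gamma(n)Q(n)\le\frac\Gamma{2c}+\tau+Z'+N_c. \tag{B.11}$$

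The martingale increments of $N_c$ are bounded by $2\tau$ and have conditional variances at most $\gamma(n)^2$. If $N$ is the partial sum before time $n$, then $E[N^2]\le\tau^2$. Adding the next increment raises the conditional fourth moment by at most

$$(6N^2+8\tau|N|+4\tau^2)\gamma(n)^2\le(10N^2+8\tau^2)\gamma(n)^2 .$$

It follows that $E[N_c^4]\le18\tau^4$.

Now take $c_l=\Gamma/(2^l\tau)$ for $l=0,1,\dots$, and put $Z''=\sup_l(N_{c_l}-2^l\tau)_+$. Then

$$E[(Z'')^2]\le\sum_l\frac{E[N_{c_l}^4]}{4^l\tau^2}\le24\tau^2 .$$

Write $V=\sqrt{\Gamma\operatorname{Var}f}$. By (B.9)–(B.11), for every $l$,

$$\Big\|\sum f(n)\xi(n)\Big\|\le\frac{V^2}{2^l\tau}+\frac32\,2^l\tau+\tau+Z'+Z''.$$

Choose the least $l$ with $2^l\tau\ge V$, so that $2^l\tau\le\tau+2V$. The result follows with $Z=\frac52\tau+Z'+Z''$, whose $L^2$ norm is at most $10\tau$. □

**Proof of Theorem 3.3:** The constant $\Gamma^*\in(0,1]$ will be fixed below. Let $\mathcal E$ be the set on which (3.1) and (3.2) hold. We may assume that it is nonempty. Monotonicity of $\gamma$, together with (3.1) and (3.2), then implies $\sum\gamma(n)^2<\infty$.

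Define deterministic rounds by ending each one as soon as its step-sizes add up to at least $\Gamma^*$. Then $\Gamma^*\le\Gamma_m\le\Gamma^*+\hat\gamma_m$. Since $\Gamma^*\hat\gamma_{m+1}\le q_m$, we have $\sum\hat\gamma_m<\infty$.

*Step 1: The noise.* For $n\in I_m$, define the $F_n$-measurable number $\rho(n)\ge1$ by

$$\rho(n)^2=1+\max\{J(x^j(k)):\ n_m\le k\le n,\ 1\le j\le M\}.$$

Let $\rho_m$ be its last value in the round. Assumption 3.1 and $\|g_m\|^2\le2KJ(y_m)$ give

$$\rho_m^2\le1+2J(y_m)+K\Delta_m^2. \tag{B.12}$$

Apply Lemma B.2 on $I_m$ to $\xi(n)=w^j_\ell(n)/(\sqrt{K_3}\,\rho(n))$, and denote the resulting variable by $Z^j_{\ell,m}$. The bound on its second moment shows that $\sum_m(Z^j_{\ell,m})^2<\infty$ almost surely.

Call a sequence $\phi$ on $I_m$ *admissible* if $|\phi|\le1$ and $\phi(k)=\phi(k-1)$ except at communication times and at most one other time. Put $U_m=\sum_{e_r\in I_m}\gamma(e_r)$. The sequence $\gamma(k)\rho(k)/\rho_m$ is the product of a nonincreasing and a nondecreasing sequence, and its absolute increments add up to at most $2\hat\gamma_m$. Thus, for admissible $\phi$, the sequence $f=\gamma\phi\rho/\rho_m$ satisfies

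$$|f|\le\gamma,\qquad\operatorname{Var}f\le2U_m+5\hat\gamma_m .$$

Define

$$\varepsilon_m=\sqrt{K_3}\sum_{j,\ell}\Big(4\sqrt{\Gamma_m(2U_m+5\hat\gamma_m)}+Z^j_{\ell,m}\Big).$$

By Lemma B.2, for every family of admissible sequences $\phi^j_\ell$,

$$\sum_{j,\ell}\Big\|\sum_{k\in I_m}\gamma(k)\phi^j_\ell(k)w^j_\ell(k)\Big\|\le\rho_m\varepsilon_m. \tag{B.13}$$

By (3.2), $\sum\varepsilon_m^2<\infty$ almost surely on $\mathcal E$. Fix such a sample path. The rest of the argument is deterministic, and $C$ may depend on the path.

*Step 2: The disagreement.* By (3.1), all sufficiently late rounds contain a communication time. Choose $m_0$ so that this holds for all $m\ge m_0$, together with

$$2B_2\hat\gamma_m\le\Gamma_m\le2\Gamma^*,\qquad\varepsilon_m^2\le\Gamma^*.$$

Let $m_0\le m'\le m$ and $n\in I_m$. By Lemma 2.1(ii) and (iii), the sequence on $I_{m'}$ that equals

$$\frac{\Phi^{ij}_\ell(n|k)-\Phi^j_\ell(k)}{Bd^{m-m'}}\quad\text{for }k<n,$$

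and zero for $k\ge n$, is admissible. So is $\Phi^j_\ell(k)$, cut off at any time. The initial vectors and the steps before round $m_0$ contribute at most $Cd^m$ to $x^i(n)-y(n)$. Hence (2.2), (2.3) and (B.13) give $\|W_m\|\le\rho_m\varepsilon_m$ and

$$\Delta_m\le Cd^m+A\sum_{m'=m_0}^md^{m-m'}\big(P_{m'}+\rho_{m'}\varepsilon_{m'}\big).$$

By Assumption 3.5 and the Cauchy–Schwarz inequality, $P_m^2\le2MK_0\Gamma^*D_m$. In what follows, sums run over $m_0\le m\le p$. By (B.4) and (B.12),

$$\sum\Delta_m^2\le C+A\sum\Big(\Gamma^*D_m+\varepsilon_m^2\big(1+J(y_m)+\Delta_m^2\big)\Big).$$

The constant $A$ does not depend on $m_0$. We may therefore take $m_0$ so large that $A\varepsilon_m^2\le1/2$ for $m\ge m_0$. This gives

$$\sum(\Delta_m^2+P_m^2)\le C+A\Gamma^*\sum D_m+A\sum\varepsilon_m^2\big(1+J(y_m)\big). \tag{B.14}$$

*Step 3: The cost.* By (B.3), (B.12) and $\varepsilon_m^2\le\Gamma^*$,

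$$\|g_m\|\|W_m\|\le\frac\eta4D_m+A\Delta_m^2+\frac A{\Gamma^*}\varepsilon_m^2\big(1+J(y_m)\big). \tag{B.15}$$

Sum (B.1) and use (B.14) and (B.15). We obtain

$$J(y_{p+1})+\Big(\frac{3\eta}4-A\Gamma^*\Big)\sum D_m\le C+\frac A{\Gamma^*}\sum\varepsilon_m^2\big(1+J(y_m)\big).$$

Here $A$ does not depend on $\Gamma^*$, on the step-sizes or on the path. Fix $\Gamma^*=\min\{1,\eta/(4A)\}$.

Since $\sum\varepsilon_m^2<\infty$, the discrete Gronwall inequality shows that $J(y_m)$ is bounded. Hence $\sum D_m<\infty$. By (B.14) and (B.15), the sequences $\Delta_m^2$, $P_m^2$ and $\|g_m\|\|W_m\|$ are summable. Inequality (B.1) then shows that the positive increments of $J(y_m)$ are summable, so $J(y_m)$ converges. Finally, (B.2) gives $g_m\to0$. This proves (a)–(d).

In the situation of the Remark, we may take $\rho\equiv1$. The variables $Z^j_{\ell,m}$ then depend only on the noise, and so does the exceptional set. ∎

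**Proof of Theorem 3.4:** We first solve the recursion of Example III. Put

$$X_r=\sum_{k=t_r}^{t_{r+1}-2}\gamma(k)s^1(k),\qquad X'_r=\sum_{k=t_r}^{t_{r+1}-1}\gamma(k)s^1(k).$$

For $t_r<n\le t_{r+1}$, we have $x^2(n)\ge z_r$ and

$$x^1(n)=z_r+\sum_{k=t_r}^{n-1}\gamma(k)s^1(k). \tag{B.16}$$

The optional message is sent exactly when $X_r>0$, so $x^2(t_{r+1})=z_r+(X_r)_+/2$. Therefore

$$z_{r+1}=z_r+\tfrac12X'_r+\tfrac14(X_r)_+ . \tag{B.17}$$

(i) Use the rounds $[t_r,t_{r+1})$. Put $b_r=(t_{r+1}-t_r)^{-1/2}$, $\bar\Gamma=\sup_r\Gamma_r$ and $\epsilon=1/50$. The sequence $b_r$ is nonincreasing, and

$$\sum_r\Gamma_rb_r^2\ge\sum_r\gamma(t_{r+1})=\infty .$$

In particular, $\zeta_r=\epsilon\sum_{k<r}\Gamma_kb_k$ tends to infinity. Let $\theta(x)=\epsilon b_r$ on $[\zeta_r,\zeta_{r+1})$. This function is nonincreasing, and its integral is $\epsilon^2\sum\Gamma_rb_r^2=\infty$. Define $J$ by $J(-1)=0$ and

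$$J'(x)=\int_x^{x+1}\theta(u)\,du\quad(x\ge0),\qquad J'(x)=J'(0)(1+x)\quad(x<0).$$

Then $J\ge0$, $J'$ is $\epsilon$-Lipschitz and vanishes only at $-1$, and $J(x)\to\infty$ as $|x|\to\infty$. Assumptions 3.1–3.5 hold because the steps are exact gradients plus noise of unit variance. Also,

$$J'(x)\le\epsilon b_r\quad\text{for }x\ge\zeta_r. \tag{B.18}$$

Define $V_r$ and $V'_r$ like $X_r$ and $X'_r$, with $w$ in place of $s^1$. Put $Y_r=V'_r/2+(V_r)_+/4$. The step-sizes in $V_r$ add up to at least $\Gamma_r/2$. By the Cauchy–Schwarz inequality, the standard deviation of $V_r$ is at least $\Gamma_rb_r/2$. Hence

$$E[Y_r]\ge\frac{\Gamma_rb_r}{8\sqrt{2\pi}}\ge2\epsilon\Gamma_rb_r. \tag{B.19}$$

The $Y_r$ are independent, and $E[Y_r^2]\le q_r$. Since $\sum\gamma(n)^2<\infty$, the random variable

$$\Lambda=\sup_r\Big|\sum_{k<r}(Y_k-E[Y_k])\Big|+\sup_{k\le n}\Big|\sum_{t=k}^n\gamma(t)w(t)\Big|$$

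is finite almost surely. It does not depend on the initial value $x_0$. Take $x_0$ so large that $\Lambda+2\epsilon\bar\Gamma\le x_0$ with probability at least $1-\delta$. On this set we prove by induction that

$$x^1(t_r)\ge\zeta_r,\qquad z_r\ge x_0+\zeta_r+\sum_{k<r}(Y_k-E[Y_k]). \tag{B.20}$$

This is clear for $r=1$. Suppose it holds for $r$. An induction on $n\in(t_r,t_{r+1}]$, using (B.16) and (B.18), gives

$$x^1(n)\ge x_0+\zeta_r-\Lambda-\epsilon b_r\Gamma_r\ge\zeta_r+\epsilon\bar\Gamma\ge\zeta_{r+1}.$$

Thus (B.18) applies throughout the round. By (B.17) and (B.19),

$$z_{r+1}-z_r\ge Y_r-\tfrac34\epsilon\Gamma_rb_r\ge Y_r-E[Y_r]+\epsilon\Gamma_rb_r ,$$

which proves (B.20) for $r+1$. Both iterates therefore tend to infinity, and so do their costs.

(ii) Let $\sigma^2=K_1-1>216T$ with $\sigma>0$, and let $s^1(n)=(\sigma\omega(n)-1)x^1(n)$, where the $\omega(n)$ are independent fair signs. Assumptions 3.2–3.4 hold with the stated constants.

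Put $c=2T(1+\sigma)$ and assume $c\gamma\le1/4$. Suppose that $z_r>0$ and $|x^1(t_r)-z_r|\le z_r$, as is true for $r=1$. By induction on $n$ in (B.16), $|x^1(n)-z_r|\le c\gamma z_r$ for $t_r<n\le t_{r+1}$. By (B.17), $|z_{r+1}-z_r|\le c\gamma z_r$. Hence $z_{r+1}>0$ and

$$|x^1(t_{r+1})-z_{r+1}|\le3c\gamma z_{r+1}\le z_{r+1}.$$

It follows that $x^1(n)=z_r(1+O(\gamma))$ for $t_r\le n\le t_{r+1}$. Here and below, the implied constants depend only on $T$ and $\sigma$.

Let $\Omega_r$ be the sum of the first $T-1$ signs in round $r$, and let $\Omega'_r$ be the sum of all $T$. Equation (B.17) gives

$$\log z_{r+1}-\log z_r=\gamma\Xi_r+O(\gamma^2),\qquad\Xi_r=\tfrac12(\sigma\Omega'_r-T)+\tfrac14(\sigma\Omega_r-T+1)_+ .$$

Since $E[\Omega_r^4]\le3(T-1)^2$, Hölder's inequality yields $E|\Omega_r|\ge\sqrt{(T-1)/3}$. By symmetry, $E[(\Omega_r)_+]\ge\sqrt{T/24}$. Therefore

$$E[\Xi_r]\ge\tfrac14\big(\sigma\sqrt{T/24}-3T\big)>0 .$$

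The $\Xi_r$ are independent and identically distributed. For small $\gamma$, the strong law of large numbers gives $z_r\to\infty$ almost surely, and both iterates follow.

(iii) Let $J(x)=1-x^2/2$ for $|x|\le1$, and $J(x)=(|x|-2)^2/2$ otherwise. Both processors take exact gradient steps, starting from $1$ and $-1$. At each $e_r$ they exchange values without delay, and each gives weight $3/4$ to its own value. All the listed assumptions hold.

By symmetry, $x^2(n)=-x^1(n)$. By induction, $x(n)=x^1(n)$ stays in $[0,2]$, where $-J'\ge0$. At a communication time, $x(n+1)\ge x(n)/2$. At any other time, $x(n+1)\ge x(n)$, and $x(n+1)=(1+\gamma(n))x(n)$ if $x(n)\le1$.

We have $1+\gamma\ge2^\gamma$ on $[0,1]$. The step-sizes strictly between $e_r$ and $e_{r+1}$ add up to at least one. Hence $x(e_{r+1})\ge\min\{1,x(e_r)\}$. Since $x(e_1)\ge1$, it follows that $x^1(e_r)-x^2(e_r)\ge2$ for every $r$, and (b) fails. ∎
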